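\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LF}{\texttt{LineFilter}}
\newcommand{\KF}{\texttt{KernelFilter}}
\newcommand{\DF}{\texttt{DampedFilter}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Streaming Coresets for Symmetric Tensors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contractions of the $p$-th moment tensor of a stream of vectors in $\R^d$ can be approximated from a small sample chosen online. Chhaya, Choudhari, Dasgupta and Shit stated three bounds on the size of such a sample, using two filters and a kernelization that depends on the parity of $p$. We derive all three from one filter, which needs $O(d^2)$ space and $O(d^2)$ time per vector for every real $p\ge2$. The proof consists of H\"older's inequality, one telescoping determinant, and Bernstein's inequality on a sequence of nets. The original statements need a correction, since no online algorithm attains their logarithmic factor on all real inputs. We prove them with a corrected factor for real inputs, and with the printed factor for integer inputs.
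\end{abstract}

\section{Introduction}
Spectral methods for latent variable models factorize the moment tensor $\sum_i a_i^{\otimes p}$ of the rows $a_1,\dots,a_n$ of a data matrix $A\in\R^{n\times d}$. This tensor is determined by its contractions $\sum_i(a_i^Tx)^p$, so a few rows with nearly the same contractions can replace the data. We want to choose them \emph{online}: when a row arrives, it is either discarded, or rescaled and appended to the output $C$, and the choice is final.

Fix a $k$-dimensional subspace $Q\subseteq\R^d$ and $\epsilon>0$. Following Chhaya, Choudhari, Dasgupta and Shit \cite{ccds}, we call $C$ a \emph{coreset} if, simultaneously for all $x\in Q$,
\begin{align}
\Big|\sum_{c\in C}(c^Tx)^p-\sum_{i\le n}(a_i^Tx)^p\Big|&\le\epsilon\|Ax\|_p^p,\label{eq:contract}\\
\Big|\sum_{c\in C}|c^Tx|^p-\sum_{i\le n}|a_i^Tx|^p\Big|&\le\epsilon\|Ax\|_p^p.\label{eq:lp}
\end{align}
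These are the tensor contraction and $\ell_p$ subspace embedding properties. If $p$ is not an integer, only \eqref{eq:lp} is required.

The main result of \cite{ccds} comes in three parts, Theorems 4.1, 4.3 and 4.4 there, which are the first three rows of Table~\ref{tab}. The first size bound carries the logarithmic factor
\[
\Lambda_0=1+\log\|A\|-d^{-1}\log\min_i\|a_i\|,
\]
and the other two carry close variants of it. \emph{With these factors the statements are false, whatever online algorithm is used} (Theorem~\ref{thm:lower}). To correct them, let $h_i$ be the distance from $a_i$ to the span of the earlier rows, let $\rho$ be the rank of $A$, and put
\begin{equation}\label{eq:Lambda}
V=\prod_{i:\,h_i>0}h_i,\qquad \Lambda=\Lambda(A)=1+\frac1d\log\frac{\|A\|^\rho}{V}\ \ge1 .
\end{equation}
When $A$ has rank $d$, this is $\Lambda_0$ with the length of the shortest row replaced by the volume spanned by the first $d$ independent rows.

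\begin{table}[t]
\centering
\caption{Online coresets for fixed $p$. Logarithmic factors are omitted.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm&Sample size&Update time&Working space\\
\hline\hline
\LF\ \cite{ccds}&$n^{1-2/p}dk\epsilon^{-2}$&$d^2$&$d^2$\\
\KF\ \cite{ccds}, even $p$&$d^{p/2}k\epsilon^{-2}$&$d^p$&$d^p$\\
\KF\ \cite{ccds}, odd $p$&$n^{1/(p+1)}d^{p/2}k\epsilon^{-2}$&$d^{p+1}$&$d^{p+1}$\\
\hline\hline
\DF\ (Theorem~\ref{thm:main}), real $p\ge2$&$d^{p/2}k\epsilon^{-2}$&$d^2$&$d^2$\\
\hline
\end{tabular}
\end{table}

\paragraph{Our Contributions:}
\begin{itemize}
\item We prove the three corrected bounds together, from three short lemmas (Theorem~\ref{thm:main}). Our filter maintains a weighted covariance matrix and shrinks the weights after each row, so that their total never exceeds $d$. This removes the need for tensor powers and for a case distinction on parity. It also removes the need to compose filters to reach $O(d^2)$ update time.
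\item The same lemmas give the guarantees of \LF\ and \KF\ themselves in a few lines each (Theorem~\ref{thm:old}).
\item We show that the correction is unavoidable (Theorem~\ref{thm:lower}), and that it is not needed for integer data (Corollary~\ref{cor:int}).
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:related} give the tools and the background. Section~\ref{sec:alg} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:app} treats integer data.

\section{Preliminaries}\label{sec:prelim}
Vectors are columns, $A_i$ consists of the first $i$ rows of $A$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are natural. Throughout, $p\ge2$ and
\[
\theta=1-2/p .
\]
We assume that no row is zero (skip such rows), that $d\ge2$ (add a zero column), and that $\epsilon\le1$ (otherwise the empty set is a coreset). Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ may depend on $p$. As in \cite{ccds}, the stream is fixed in advance, operations on reals have unit cost, and the output is not counted as working space.

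Let $B$ be positive semidefinite. We write $B^\dagger$ for its pseudoinverse and $\pdet B$ for the product of its nonzero eigenvalues, with $\pdet 0=1$. Put $\tau(a,B)=a^TB^\dagger a$ if $a$ lies in the range of $B$, and $\tau(a,B)=\infty$ otherwise. By Cauchy--Schwarz,
\begin{equation}\label{eq:tau}
\tau(a,B)=\inf\{t\ge0:\ (a^Tx)^2\le t\,x^TBx\text{ for all }x\}.
\end{equation}

\textbf{Nets:} The unit ball of a normed space of dimension at most $k$ contains a $\delta$-net with at most $(1+2/\delta)^k$ points. Indeed, take a maximal $\delta$-separated subset and compare volumes.

\begin{theorem}[Bernstein; see {\cite[Section 2.8]{ver}}]\label{thm:bern}
Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le b$ and $\sum_i\mathbb{E}X_i^2\le\sigma^2$. For $t>0$,
\[
\Pr\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).
\]
\end{theorem}

\section{Related Work}\label{sec:related}
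Sampling by sensitivities was formalized by Langberg and Schulman \cite{ls}. For subspaces of $L_p$, the use of Bernstein's inequality on a net goes back to Schechtman \cite{sch87}. Our Lemma~\ref{lem:sample} is that argument with standard chaining \cite{ver}, and we claim no novelty for it. It supplies a step that is only asserted in \cite{ccds}, namely that no factor $\log(1/\epsilon)$ is lost. From \cite{ccds} we keep the three-step plan and the use of probabilities that do not depend on earlier coin tosses. Their kernelization, which Theorem~\ref{thm:main} avoids, extends an idea of Schechtman \cite{sch11} for even $p$.

Cohen, Musco and Pachocki \cite{cmp} bounded sums of online leverage scores by a determinant. They also showed that online sampling must pay for geometric growth in the data, and our counterexample uses this idea. Braverman et al.\ \cite{bdm} studied online sensitivities and the online condition number $\kappa=\|A\|\max_i\|A_i^\dagger\|$. We have $\Lambda\le1+\log\kappa$, because when $h_i>0$, the unit vector $u$ in the row space of $A_i$ that is orthogonal to the earlier rows has $\|A_iu\|=h_i$.

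The closest work is by Woodruff and Yasuda \cite{wy22,wy23}. Telescoping the pseudodeterminant, and noting that $V\ge1$ for integer data, are their ideas \cite{wy22}. Without damping, our weights are essentially their online version of Lewis weights \cite{cp}. Those weights have total $T=O(d\log(n\kappa))$, and converting them to sensitivities costs a factor $T^{p/2-1}$. The total sensitivity bound $T^{p/2}$ is thus not linear in the logarithm, as the \KF\ bound requires. Their sampling theorem has no factor $k$, so for \eqref{eq:lp} it is often stronger than ours. It carries further logarithms and relies on much deeper estimates from Banach space theory.

What we add is the damping, which replaces $T^{p/2-1}$ by $d^{p/2-1}$. Mixing in a point while shrinking the old weights is familiar from offline ellipsoidal rounding \cite{kha}, and other streaming rounding methods appear in \cite{mmo}. We have not seen this step used for online $\ell_p$ sampling. Recent work in other directions treats adaptive streams for $p=2$ \cite{gkp} and optimal space when stored rows may be deleted \cite{wwxz}.

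\section{Algorithms and Guarantees}\label{sec:alg}
All the filters rest on rank-one updates. The formulas are classical (see \cite{meyer} for the pseudoinverses).

\begin{lemma}\label{lem:update}
Let $B\in\R^{d\times d}$ be positive semidefinite, and let $P$ be the orthogonal projector onto its range. Let $B'=B+bb^T$ and $g=b-Pb$. Then
\[
\frac{\pdet B'}{\pdet B}=\begin{cases}1+b^TB^\dagger b&\text{if }g=0,\\ \|g\|^2&\text{if }g\ne0.\end{cases}
\]
The pair $(B^\dagger,P)$ can be updated to the corresponding pair for $B'$ in $O(d^2)$ time.
\end{lemma}
\begin{proof}
As $\lambda\downarrow0$ we have $\det(B+\lambda I)\sim\lambda^{d-\operatorname{rank}B}\pdet B$, and likewise for $B'$. The first claim then follows from
\[
\frac{\det(B'+\lambda I)}{\det(B+\lambda I)}=1+b^T(B+\lambda I)^{-1}b=\frac{\|g\|^2}{\lambda}+1+b^TB^\dagger b+o(1).
\]
If $g=0$, set $P'=P$ and $G=B^\dagger-B^\dagger bb^TB^\dagger/(1+b^TB^\dagger b)$. Otherwise set $u=g/\|g\|^2$, $P'=P+gu^T$ and $G=(I-ub^T)B^\dagger(I-bu^T)+uu^T$. In both cases $P'$ projects onto the range of $B'$, the symmetric matrix $G$ vanishes on $\ker B'$, and $B'G=P'$. Hence $G=(B')^\dagger$.
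\end{proof}

\subsection{\DF}
Algorithm~\ref{alg} gives each row a weight $w_i$ that measures how poorly the current matrix accounts for it. The division in the last step of the loop is the damping. Neither $n$ nor $\Lambda$ has to be known.

\begin{algorithm}[ht]
\caption{\DF}\label{alg}
\begin{algorithmic}
\STATE $B_0=0$, \ $C=\emptyset$, \ $r=3000\,k\epsilon^{-2}\log p$
\FOR{each arriving row $a_i$}
\STATE $w_i=\min\{\tau(a_i,B_{i-1})^{p/2},\ 2/p\}$, \ $l_i=2d^{p/2-1}w_i$, \ $\pi_i=\min\{1,rl_i\}$
\STATE with probability $\pi_i$, independently, append $\pi_i^{-1/p}a_i$ to $C$
\STATE $B_i=(B_{i-1}+w_i^\theta a_ia_i^T)\,/\,(1+w_i/d)^\theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every real $p\ge2$, \DF\ uses $O(d^2)$ working space and $O(d^2)$ time for each row. With probability at least $0.99$, its output is a coreset whose size obeys all three bounds
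\begin{enumerate}
\item[(a)] $O\big(n^{1-2/p}\,dk\epsilon^{-2}\Lambda\big)$,
\item[(b)] $O_p\big(d^{p/2}k\epsilon^{-2}\Lambda\big)$,
\item[(c)] $O_p\big(n^{1/(p+1)}d^{p/2}k\epsilon^{-2}\Lambda^{p/(p+1)}\big)$.
\end{enumerate}
\end{theorem}
These are the corrected bounds of \cite[Theorems 4.1, 4.3 and 4.4]{ccds}, in that order. Our constants in (b) and (c) are $O(p\log^2p)$, where \cite{ccds} displays a factor of order $p$.

\subsection{\LF\ and \KF}
Let $e_i=\tau(a_i,A_i^TA_i)$ be the online leverage scores of $A$. For integer $p$, put $m=\lceil p/2\rceil$. Let $\acute A$ have the rows $a_i^{\otimes m}\in\R^{d^m}$, and let $\acute e_i$ be its online leverage scores. The filters of \cite{ccds} use the scores
\[
l_i=\min\{1,\,i^{p/2-1}e_i^{p/2}\}\quad(\LF),\qquad l_i=\acute e_i^{\,p/(2m)}\quad(\KF).
\]

\begin{theorem}\label{thm:old}
Sample with $\pi_i=\min\{1,rl_i\}$, where $r$ is as in Algorithm~\ref{alg}. With probability at least $0.99$, \LF\ returns a coreset of size (a). With the same probability, \KF\ returns a coreset of size (b) for even $p$ and (c) for odd $p$, with $\Lambda(\acute A)$ in place of $\Lambda$. Update time and working space are $O(d^2)$ for \LF\ and $O(d^{2m})$ for \KF.
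\end{theorem}
The pseudocode of \cite{ccds}, with the parameter chosen in its analysis, uses the larger probabilities $\min\{1,rl_iL_n/L_i\}$, where $L_i=l_1+\dots+l_i$. Lemma~\ref{lem:sample} shows that these also give a coreset. We drop the ratio $L_n/L_i$, as \cite{ccds} does for $p=2$, because it requires knowing $L_n$ and can only enlarge the sample.

\subsection{The logarithmic factor}
\begin{theorem}\label{thm:lower}
Let $p\ge2$, $n\ge2$, $d=k=2$ and $\epsilon=1/2$. Suppose that an online algorithm achieves \eqref{eq:lp} with probability at least $0.99$ on every stream of length $n$. Then on the stream $a_i=(1,2^{i-n})^T$ it keeps each row with probability at least $0.98$.
\end{theorem}
On this stream the sample has expected size at least $0.98n$, and by Markov's inequality it has size at least $n/2$ with probability at least $0.96$. But $1\le\|a_i\|\le\sqrt2$ and $\|A\|\le\sqrt{2n}$, so all three printed bounds are $o(n)$. The error lies in the proof of \cite[Lemma 5.3]{ccds}, which assumes that the determinant does not decrease when the rank increases. The same stream has $V=2^{1-n}$ and $\Lambda=\Theta(n)$, so the linear dependence on $\Lambda$ in (b) is optimal.

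\section{Proofs}\label{sec:proofs}
\subsection{\DF}
We show that the scores bound the sensitivities, that any such scores give a coreset, and that the scores have a small sum.

\begin{lemma}\label{lem:sens}
In \DF, the range of $B_i$ is the span of $a_1,\dots,a_i$, and $\tr B_i\le d\|A\|^2$. Moreover, $|a_i^Tx|^p\le l_i\|A_ix\|_p^p$ for all $x$.
\end{lemma}
\begin{proof}
At every time $i$,
\[
B_i=\sum_{j\le i}v_j^\theta a_ja_j^T\quad\text{for some }v_j>0\text{ with }\sum_{j\le i}v_j\le d .
\]
Indeed, step $i$ adds the weight $w_i$ and then multiplies all weights by $d/(d+w_i)$. This identifies the range. H\"older's inequality gives $\sum_jv_j^\theta y_j^2\le d^\theta\|y\|_p^2$ for every $y$. Taking $y_j=a_j^Tx$ and then $y_j=\|a_j\|$, we obtain
\[
x^TB_ix\le d^\theta\|A_ix\|_p^2,\qquad \tr B_i\le d^\theta\big(d\|A\|^p\big)^{2/p}=d\|A\|^2,
\]
where we used $\sum_j\|a_j\|^p\le\|A\|^{p-2}\sum_j\|a_j\|^2\le d\|A\|^p$.

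If $w_i<2/p$, then \eqref{eq:tau} gives $|a_i^Tx|^p\le w_i(x^TB_{i-1}x)^{p/2}\le w_id^{p/2-1}\|A_{i-1}x\|_p^p$. If $w_i=2/p$, then $l_i\ge2^{p/2}/(p/2)\ge1$ and the last claim is trivial.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $l_i>0$ be any numbers with $|a_i^Tx|^p\le l_i\|Ax\|_p^p$ for all $x\in Q$, and let $r=3000\,k\epsilon^{-2}\log p$. Put $\pi_i^{-1/p}a_i$ in $C$ independently, with fixed probabilities $\pi_i\ge\min\{1,rl_i\}$. With probability at least $0.99$, $C$ is a coreset and $|C|\le200\sum_i\pi_i$.
\end{lemma}
\begin{proof}
Let $\xi_i$ indicate that row $i$ is kept. Let $\phi(t)$ be $|t|^p$ or, for integer $p$, $t^p$. By homogeneity it suffices to bound
\[
F(y)=\sum_i(\xi_i/\pi_i-1)\,\phi(y_i)
\]
by $\epsilon$ in absolute value on $K=\{Ax:\ x\in Q,\ \|Ax\|_p\le1\}$.

Let $N_0=\{0\}$. For $j\ge1$, let $N_j\subseteq K$ be a $(2^{-j}/p)$-net in the $\ell_p$ norm with $|N_j|\le(1+2^{j+1}p)^k\le p^{4jk}$. Link each $y\in N_j$ to a nearest $z\in N_{j-1}$, and write $\Delta_i=|\phi(y_i)-\phi(z_i)|$ and $c_j=2^{2-j}$. Then
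\begin{equation}\label{eq:link}
\Delta_i\le c_jl_i,\qquad\sum_i\Delta_i\le c_j .
\end{equation}
For $j=1$ this holds because $\Delta_i=|y_i|^p$. For $j\ge2$ we have $\|y-z\|_p\le c_j/(2p)$ and
\[
\Delta_i\le p\,|y_i-z_i|\,\big(|y_i|^{p-1}+|z_i|^{p-1}\big).
\]
The hypothesis on $l_i$, applied to $y-z$, $y$ and $z$, gives the first bound in \eqref{eq:link}. H\"older's inequality gives the second.

In $F(y)-F(z)$, the terms with $\pi_i=1$ vanish. The others are centered and bounded by $\Delta_i/\pi_i\le c_j/r$, and their variances sum to at most $\sum\Delta_i^2/\pi_i\le c_j^2/r$. Theorem~\ref{thm:bern} gives
\[
\Pr\Big(|F(y)-F(z)|>\frac{j\epsilon c_j}{8}\Big)\le2\exp\Big(-\frac{r(j\epsilon/8)^2}{3j}\Big)\le2p^{-15jk}.
\]
The probability that this happens for any link is at most $\sum_{j\ge1}2p^{-11jk}<0.001$. If it happens for none, following the links down to $0$ gives $|F|\le\sum_{j\ge1}j\epsilon c_j/8=\epsilon$ on $\bigcup_jN_j$. By continuity the same holds on $K$.

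There are at most two choices of $\phi$, and by Markov's inequality the size bound fails with probability at most $0.005$. The total failure probability is below $0.01$.
\end{proof}

\begin{lemma}\label{lem:sum}
In \DF, $\sum_iw_i\le pd\,(2\Lambda+\log p)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:update}, adding $w_i^\theta a_ia_i^T$ to $B_{i-1}$ multiplies the pseudodeterminant by
\[
\begin{cases}
1+w_i^\theta\,\tau(a_i,B_{i-1})\ \ge\ 1+w_i&\text{if }h_i=0,\text{ since }\tau(a_i,B_{i-1})\ge w_i^{2/p},\\[2pt]
w_i^\theta h_i^2\ \ge\ (1+w_i)\,h_i^2/p&\text{if }h_i>0,\text{ since }w_i=2/p\le1 .
\end{cases}
\]
The damping divides it by at most $(1+w_i/d)^{\theta d}\le\exp(\theta w_i)$. The gain exceeds this loss, because $w_i\le2/p$ implies
\[
\log(1+w_i)-\theta w_i\ \ge\ w_i\Big(\frac2p-\frac{w_i}2\Big)\ \ge\ \frac{w_i}p .
\]
Multiplying over all rows gives the first inequality in
\[
p^{-\rho}\,V^2\exp\Big(\frac1p\sum_iw_i\Big)\ \le\ \pdet B_n\ \le\ \|A\|^{2\rho}\exp(d).
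\]
For the second, bound each of the $\rho$ nonzero eigenvalues $\lambda$ of $B_n$ by $\|A\|^2\exp(\lambda/\|A\|^2)$, and use $\tr B_n\le d\|A\|^2$. Taking logarithms yields $\frac1p\sum_iw_i\le d+\rho\log p+2d(\Lambda-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm only has to store $B_i^\dagger$ and the projector onto its range, so Lemma~\ref{lem:update} gives the time and space bounds. The $\pi_i$ depend on the input alone. By the three lemmas above, with probability at least $0.99$ the output is a coreset with
\[
|C|\le400\,r\,p\,d^{p/2}(2\Lambda+\log p)\le M,\qquad M=O(p\log^2p)\,d^{p/2}k\epsilon^{-2}\Lambda .
\]
This is (b). Since also $|C|\le n$, we have $|C|\le n^{1-s}M^s$ for every $s\in[0,1]$. Recall that $k\epsilon^{-2}\ge1$ and $\Lambda\ge1$. Taking $s=p/(p+1)$ gives (c). Taking $s=2/p$ gives (a), with an absolute constant because $(p\log^2p)^{2/p}$ is bounded.
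\end{proof}

\subsection{\LF\ and \KF}
\begin{proof}[Proof of Theorem~\ref{thm:old}]
When \DF\ is run with exponent $2$, it has $B_i=A_i^TA_i$, and \eqref{eq:tau} shows that $e_i\le w_i$. Lemma~\ref{lem:sum}, applied to $A$ and to $\acute A$, therefore recovers the leverage score bound of \cite{wy22}:
\[
\sum_ie_i\le6d\Lambda,\qquad\sum_i\acute e_i\le6d^m\Lambda(\acute A).
\]
For \LF, we have $(a_i^Tx)^2\le e_i\|A_ix\|^2\le e_i\,i^\theta\|A_ix\|_p^2$, so Lemma~\ref{lem:sample} applies. Also $\pi_i\le(rl_i)^{2/p}\le r^{2/p}n^\theta e_i$, and summing gives (a).

For \KF, apply \eqref{eq:tau} to $x^{\otimes m}$. Since $2m\ge p$, we get $|a_i^Tx|^{2m}\le\acute e_i\|A_ix\|_{2m}^{2m}\le\acute e_i\|A_ix\|_p^{2m}$, so Lemma~\ref{lem:sample} applies again. With $s=p/(2m)$, concavity gives
\[
\sum_il_i\le n^{1-s}\Big(\sum_i\acute e_i\Big)^s\le6\,n^{1-s}d^{p/2}\Lambda(\acute A)^s .
\]
Here $s=1$ for even $p$ and $s=p/(p+1)$ for odd $p$. The time and space bounds follow from Lemma~\ref{lem:update} in dimensions $d$ and $d^m$.
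\end{proof}

\subsection{The logarithmic factor}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0\le j\le n$, let the stream $S_j$ consist of $a_1,\dots,a_j$ followed by $n-j$ copies of $(1,0)^T$. Its cost at $x=(0,1)^T$ is $T_j=\sum_{i\le j}2^{p(i-n)}$. For $j\ge1$ we have $T_j=T_1+2^pT_{j-1}>3T_{j-1}$.

Run the algorithm on all these streams with the same random bits. If it discards row $j$ of $S_n$, it also discards row $j$ of $S_j$. The outputs for $S_{j-1}$ and $S_j$ then have the same cost at $x$, since the rows $(1,0)^T$ contribute nothing. This cost cannot be both at most $\frac32T_{j-1}$ and at least $\frac12T_j$, so one of these two runs fails. That has probability at most $0.02$.
\end{proof}

\section{Applications}\label{sec:app}
For integer data, such as word counts, the logarithmic factors of \cite{ccds} need no correction.

\begin{corollary}\label{cor:int}
Fix an integer $p\ge2$. If $A$ has integer entries, then with probability at least $0.99$, \DF\ returns a coreset that meets the size bounds of \cite[Theorems 4.1, 4.3 and 4.4]{ccds} as printed.
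\end{corollary}
\begin{proof}
The number $V^2$ is the Gram determinant of the rows with $h_i>0$, so it is a positive integer. Since $\|A\|\ge1$, we get $\Lambda\le1+\log\|A\|$. Each printed factor has the form $1+\alpha(\log\|A\|-\beta\log\min_i\|a_i\|)$ with $\alpha\ge1$ and $0<\beta\le1/2$. As $\|a_i\|\le\|A\|$, it is at least $1+\frac12\log\|A\|\ge\Lambda/2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
Keeping the total weight at most $d$ lets a single $d\times d$ matrix do the work of both filters of \cite{ccds}. One determinant estimate then gives all three size bounds, with a logarithmic factor corrected as Theorem~\ref{thm:lower} requires. We have not revisited the merge-and-reduce variants in \cite{ccds} or its sharper bound for $p=2$. It would be interesting to know whether the sampling analysis of \cite{wy23} extends to damped weights, which might remove the factor $k$ while keeping the dependence on $\Lambda$ linear.

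\end{document}
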